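# The price of sparse grids in non-parametric multiple change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes in the distribution of $T$ independent real observations can be counted and located once the product of their spacing and squared Kolmogorov–Smirnov size exceeds a multiple of $\log T$. We determine how this worst-case requirement grows when each observation is reduced to one of $Q$ symbols, by a rule that may depend on the time index, the pooled order statistics and a random seed. For all $2\le Q\le T$, with discrete distributions allowed, it becomes $\log^2T/\log(1+Q/\log T)$ up to absolute constants. The lower bound holds for every estimator, and a version of Non-Parametric Isolate-Detect (NPID) attains it. For a common grid of $Q$ cut-offs the requirement is instead $T/Q+\log T$. For NPID run on $Q\ge\log^3T$ general indicator sequences, with a threshold of at least $2\sqrt{\log T}$, it is $\log^3T/\log^2Q$.

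**Keywords:** Non-parametric statistics; segmentation; quantisation; minimax lower bound

## 1 Introduction

This work asks how coarsely a data sequence can be recorded before its distributional changes become harder to find. We observe independent real variables

$$X_t\sim F_j,\qquad r_{j-1}<t\le r_j,\qquad j=1,\dots,N+1,\tag{1}$$

where $0=r_0<r_1<\dots<r_{N+1}=T$ and $F_j\ne F_{j+1}$. The number $N$, the locations $r_j$ and the distributions are unknown, and the $F_j$ need not be continuous. Put

$$\delta_j=r_j-r_{j-1},\qquad \Delta_j=\sup_x|F_{j+1}(x)-F_j(x)|,\qquad \mathcal E=\min_{1\le j\le N}\min(\delta_j,\delta_{j+1})\,\Delta_j^2,$$

with $\mathcal E=\infty$ if $N=0$.

The use of empirical distribution functions to locate a single change was developed by Carlstein [7] and Dümbgen [9]. For multiple changes, Madrid Padilla et al. [14] combine the Kolmogorov–Smirnov contrast with wild binary segmentation. The NPID method of Anastasiou and Fryzlewicz [3] combines it, or another mean-dominant norm, with the isolation scheme of [2]. In its Kolmogorov–Smirnov form, their Assumption (A1) asks that $\mathcal E\ge C\log T$.

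NPID computes CUSUMs of $T$ indicator sequences, one for each observed value. Section 3.3 of [3] proposes keeping only $Q$ of them, on a sparse grid, and reports a speed-up of about $T/Q$ with almost no loss in simulations. Haynes et al. [11] similarly recommend about $4\log T$ pooled quantiles for a non-parametric likelihood. Neither paper determines the effect of the reduction on the signal condition.

We determine it for grids and for two more general reductions. In each case the reduction may be chosen after seeing the pooled order statistics. The following orders of $\mathcal E$ are both necessary and sufficient in the worst case.

| What is kept | Critical order of $\mathcal E$ | The lower bound covers |
|---|---|---|
| One of $Q$ symbols per observation, $2\le Q\le T$ (Theorem 1) | $\dfrac{\log^2T}{\log(1+Q/\log T)}$ | all estimators |
| Indicators of $Q$ half-lines, $1\le Q\le T$ (Theorem 2) | $\dfrac TQ+\log T$ | all estimators |
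| Indicators of $Q$ arbitrary sets, $\log^3T\le Q\le T$ (Theorem 3) | $\dfrac{\log^3T}{\log^2Q}$ | NPID with threshold at least $2\sqrt{\log T}$ |

A grid therefore preserves the order of (A1) only if it has at least a constant multiple of $T/\log T$ points. The other two reductions preserve it with $Q=T^\varepsilon$ for any fixed $\varepsilon>0$, but not with $Q=T^{o(1)}$. Our main result is the first lower bound. It rests on a family of changes that spread their Kolmogorov–Smirnov distance over order $\log T$ scales.

Section 2 defines the setting and states Theorem 1. Section 3 treats the two variants, and Section 4 discusses the scope of the results. The proofs are in the appendices.

## 2 Methodology and Theory

### 2.1 Methodology

Throughout, $\ell=\log T$, $\delta_{\min}=\min_j\delta_j$, and $X_{[\cdot]}=(X_{[1]},\dots,X_{[T]})$ is the vector of order statistics. The random seed $\omega$ is independent of the data.

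**Codes.** A *$Q$-symbol code* is a sequence of measurable maps $\psi_t:\mathbb R\to\{1,\dots,Q\}$, $t\le T$, each of which may depend on $(X_{[\cdot]},\omega)$. We write $Y_t=\psi_t(X_t)$. An *estimator based on the code* is any, possibly randomised, function of $(Y_1,\dots,Y_T,X_{[\cdot]},\omega)$. Equally spaced grids, quantile grids, dithered grids and hashes of the pooled ranks are all codes.

**NPID for general sequences.** Suppose that we are given finitely many sequences $(Z_t(q))_{t\le T}$, indexed by $q$. For $s\le b<e$, the contrast is $\max_q|\tilde Z^b_{s,e}(q)|$, where

$$\tilde Z^b_{s,e}(q)=\sqrt{\frac{(b-s+1)(e-b)}{e-s+1}}\left(\frac1{b-s+1}\sum_{t=s}^bZ_t(q)-\frac1{e-b}\sum_{t=b+1}^eZ_t(q)\right).$$

On the current interval $[s,e]$, initially $[1,T]$, NPID alternates between intervals $[s,e^*]$ and $[s^*,e]$ that grow in steps of $\lambda_T$. At the first interval on which the contrast exceeds a threshold $\zeta_T$ for some $b$, it records a maximising $b$. It then restarts on $[e^*,e]$ or $[s,s^*]$, respectively. It stops when no interval gives a detection.

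NPID with *trimming* $g\ge1$ considers only splits with at least $g$ observations on each side. The procedure of [3] has $g=1$.

**A code for NPID.** Let $R_t=\#\{i:X_i<X_t\}$, so that $X_t\le X_{[v]}$ exactly when $R_t<v$. For a base $\beta\ge2$, write the integers $0,\dots,T$ with $\kappa=\lfloor\ell/\log\beta\rfloor+1$ digits, most significant first. Denote the $i$th digit of $R$ by $R^i$, and the word of earlier digits by $R^{<i}$. Then

$$\mathbb 1\{R<v\}=\sum_{i=1}^\kappa\mathbb 1\{R^{<i}=v^{<i},\ R^i<v^i\}.\tag{2}$$

Given $Q$, set

$$\beta=1+\lceil Q/\ell\rceil,\qquad H=\lfloor Q/(\beta-1)\rfloor,\qquad V=\kappa+\frac{\kappa^2}{H-1}.$$

Independently for each $t$, the seed supplies a uniform level $i=i_t\in\{1,\dots,\kappa\}$ and an independent hash $\phi_t$. The hash assigns independent uniform values in $\{1,\dots,H\}$ to all words and to a dummy word $*$. We record

$$Y_t=(Y_t',Y_t'')=\begin{cases}(\phi_t(R_t^{<i}),\,R_t^i),&R_t^i\le\beta-2,\\ (\phi_t(*),\,0),&R_t^i=\beta-1.\end{cases}$$

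This uses $H(\beta-1)\le Q$ symbols. From them we form

$$Z_t(v)=\kappa\,\frac{H\,\mathbb 1\{Y_t'=\phi_t(v^{<i})\}-1}{H-1}\,\mathbb 1\{Y_t''<v^i\},\qquad v=1,\dots,T.\tag{3}$$

*Coded NPID* is NPID applied to (3), with $g=V\ell$ and $\zeta_T=132\sqrt{V\ell}$. We have not tried to optimise numerical constants.

### 2.2 Theoretical behaviour

Let $\mathcal P_T(\rho)$ be the class of models (1) with $\mathcal E\ge\rho$. Define

$$\mathcal S(d)=\Big\{\hat N=N,\ \max_j\Delta_j^2|\hat r_j-r_j|\le d\Big\},\qquad \Lambda=\frac{\log T}{\log(1+Q/\log T)}.$$

In all three theorems, $c$, $C$ and $T_0$ are positive absolute constants.

**Theorem 1.** *Let $T\ge T_0$ and $2\le Q\le T$.*

*(a) For every $Q$-symbol code and every estimator based on it, some model in $\mathcal P_T(c\Lambda\log T)$ has $\mathbb P(\hat N\ne N)\ge1/3$. The model can be taken to have $N\le3$ and all $\Delta_j\ge1/24$.*

*(b) For every such code and estimator, some model in $\mathcal P_T(T^{1/6})$ has $\mathbb P(\mathcal S(c\Lambda\log T))\le2/3$.*

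*(c) For every model in $\mathcal P_T(C\Lambda\log T)$, coded NPID with $\lambda_T\le\delta_{\min}/4$ satisfies $\mathbb P(\mathcal S(C\Lambda\log T))\ge1-C/T$.*

The choice $\lambda_T=1$ is always allowed in (c). Coding thus multiplies both the required signal and the minimax simultaneous localisation error by $\Lambda$. This factor has order $\log^2T/Q$ for $Q\le\log T$, and order $\log T/\log Q$ for $Q\ge\log^2T$. With one bit per observation, the critical signal is of order $\log^3T$. The order $\log T$ is recovered only with a fixed fraction of the $\log_2T$ bits needed to store a rank.

**Comparison with earlier results.** The lower bounds of [14] concern the full data. They give a necessary signal of constant order, and a localisation error of order $\Delta_1^{-2}$ for one change. For Gaussian means, the logarithms in detection and in simultaneous localisation are known to be necessary; see Verzelen et al. [18].

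The case $Q=T$ of Theorem 1, where nothing need be lost, is the counterpart of those Gaussian results. It shows that the sequence $d$ in Theorem 1 of [3] cannot diverge arbitrarily slowly when $N$ grows polynomially. We therefore prove our upper bounds without quoting that theorem. The new feature of Theorem 1 is its dependence on $Q$.

Quantised change detection with known distributions is classical [17], and Pensia et al. [16] study the loss from quantising a known pair of distributions. For a known pair, however, one cut-off retains the Kolmogorov–Smirnov distance. The loss here arises because the code does not know where that cut-off should go.

The closest results we know of concern local privacy. Edmonds et al. [10] show that non-interactive private estimation of a distribution function on $M$ points costs a factor $\log^2M$, which parallels our case $Q=2$. Our code adapts the hierarchical histograms, level sampling and hashing used for range queries by Cormode et al. [8]. Bounding the average contraction of the $\chi^2$ divergence follows Acharya et al. [1]. To our knowledge, the sharp contraction for all $Q$ in Lemma 1, and the resulting change-point bounds, are new.

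## 3 Variants

Theorem 1 concerns information rather than speed, since coded NPID still processes $T$ sequences. We now consider reductions that leave only $Q$ sequences.

### 3.1 Sparse grids

A *grid* consists of cut-offs $l_1,\dots,l_Q$ that depend on $(X_{[\cdot]},\omega)$ but not on $t$. An estimator based on it may use $X_{[\cdot]}$, $\omega$ and all the indicators $\mathbb 1\{X_t\le l_q\}$.

**Theorem 2.** *Let $T\ge T_0$, $1\le Q\le T$ and $\rho=T/Q+\log T$.*

*(a) For every grid and every estimator based on it, some model in $\mathcal P_T(c\rho)$ has $\mathbb P(\hat N\ne N)\ge1/3$.*

*(b) Take $l_q=X_{[\lceil qT/Q\rceil]}$, $\zeta_T=24\sqrt{\log T}$ and $\lambda_T\le\delta_{\min}/4$. For every model in $\mathcal P_T(C\rho)$, NPID on this grid satisfies $\mathbb P(\mathcal S(C\log T))\ge1-C/T$.*

Part (b) explains why small quantile grids work when there are a few long segments and sizeable changes. Part (a) shows that, uniformly under (A1), a grid can reduce the number of sequences by a factor of order at most $\log T$.

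### 3.2 General binary sequences

Much more can be saved by replacing half-lines with sets $A_1,\dots,A_Q$, again chosen from $(X_{[\cdot]},\omega)$, and running NPID on $Z_t(q)=\mathbb 1\{X_t\in A_q\}$. Cai et al. [6] study a related budget, the number of random projections, in high dimensions.

**Theorem 3.** *Let $T\ge T_0$, $\log^3T\le Q\le T$ and $\rho=\log^3T/\log^2Q$.*

*(a) For every rule for choosing the sets, every $\lambda_T$ and every $\zeta_T\ge2\sqrt{\log T}$, there is a model in $\mathcal P_T(c\rho)$ with $N=3$ on which NPID returns $\hat N\le1$ with probability $1-o(1)$.*

*(b) There is a random rule for choosing the sets such that, for every model in $\mathcal P_T(C\rho)$, NPID with $\zeta_T=24\sqrt{\log T}$ and $\lambda_T\le\delta_{\min}/4$ satisfies $\mathbb P(\mathcal S(C\rho))\ge1-C/T$.*

The range of thresholds in (a) contains the range used in the consistency proof of [3]. By (b), $T^\varepsilon$ binary sequences suffice under (A1), with its constant depending on $\varepsilon$.

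## 4 Discussion

The lower bounds are worst-case statements for the Kolmogorov–Smirnov form of (A1). This form corresponds to the $L_\infty$ norm used in the comparative simulations of [3]. We claim no matching lower bounds for the smaller classes defined by the $L_1$ and $L_2$ norms. The least favourable models in Theorems 1 and 3 are discrete, as [3] permits, and we have not treated the subclass of continuous distributions separately.

The upper bound in Theorem 1 uses a fresh random map at each time. None of the lower bounds covers reductions that use the time labels of other observations, such as quantiles recomputed within each expanding interval. This suggests local grids as the natural way to avoid the losses found here.

## Appendix A: Outline of the proof of Theorem 1

We hide a point $u$ in a ternary tree of depth $k\asymp\log T$. At each of the $k$ scales, the change moves mass of order $1/k$ between the two siblings of the cell containing $u$. These moves add up in the distribution function at $u$. In the probability of a fixed set, they behave as martingale differences and largely cancel. Lemma 1 quantifies this for a partition into $Q$ sets.

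Two further arguments are needed because the code and the estimator see the pooled sample. A long uniform segment makes that sample nearly independent of $u$. Lemma 2 then shows that the estimator gains almost nothing by comparing the pooled sample with the recorded symbols.

For the upper bound, (3) is an unbiased substitute for $\mathbb 1\{X_t\le X_{[v]}\}$ with variance $O(\Lambda)$. A deterministic isolation lemma does the rest.

Below, $T$ is sufficiently large, all $o(1)$ terms are uniform in $Q$ and in the procedure, and TV denotes total variation distance.

## Appendix B: Proofs of the lower bounds

### B.1 The least favourable changes

Let $k\ge9$ and $M=3^k$. Identify $\{0,1,2\}^k$, in lexicographic order, with $\{0,\dots,M-1\}$. Let $U$ be the uniform distribution on this set, and $U_v$ the uniform distribution on the words beginning with $v$. For $u\in\{0,1,2\}^k$, with digits added modulo 3, define

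$$\nu_u^\pm=\frac1k\sum_{s=1}^kU_{(u_1,\dots,u_{s-1},u_s\pm1)},\qquad P_u=\frac U2+\frac{\nu_u^-+\nu_u^+}4,\qquad P_u'=\frac U2+\frac{\nu_u^-}2 .$$

Clearly $P_u'\le2P_u$. Checking the three values of each digit gives

$$(P_u'-P_u)\{x:x<u\}=\frac{\#\{s:u_s=1\}}{4k}.$$

Call $u$ *typical* if at least $k/6$ of its digits equal 1. Then $P_u$ and $P_u'$ are at Kolmogorov–Smirnov distance at least $1/24$. A uniform $u$ is typical with probability at least $1-e^{-k/18}$.

The signed measure $P_u-U$ gives mass $\frac12(1-\frac2k-\frac19)\ge\frac13$ to the interval of words beginning with $(u_1,u_2)$. Hence $P_u$ and $U$ are at distance at least $1/6$.

The cyclic difference above is a martingale analogue of the Hilbert transform, of the kind studied by Janson [13]. Part (ii) of the next lemma is the corresponding John–Nirenberg bound.

**Lemma 1.** *Let $u$ be uniform on $\{0,1,2\}^k$.*

*(i) For every map $\psi$ with at most $Q$ values,*
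$$\mathbb E_u\,\chi^2\big(P_u'\circ\psi^{-1}\,\|\,P_u\circ\psi^{-1}\big)\le\frac4k\log\Big(1+\frac Qk\Big).$$

*(ii) For every set $A$ and every $x>0$, $\ \mathbb P_u\big(|P_u'(A)-P_u(A)|>x\big)\le4e^{-kx/2}$.*

*Proof.* Fix $A$ with $a=U(A)>0$. The sequence $m_s=U_{(u_1,\dots,u_s)}(A)$ is a martingale with $m_0=a$, $m_k\in\{0,1\}$ and $m_s\le3m_{s-1}$. Put

$$x_s^\pm=U_{(u_1,\dots,u_{s-1},u_s\pm1)}(A),\qquad d_s=x_s^--x_s^+,\qquad e_s=x_s^-+x_s^+ .$$

Then

$$P_u'(A)-P_u(A)=\frac{\sum_sd_s}{4k},\qquad P_u(A)=\frac{2ak+\sum_se_s}{4k}.$$

Let $\mathbb E_{s-1}$ denote expectation given the first $s-1$ digits. For any three numbers, the cyclic differences have mean zero, and their mean square is three times the variance of the numbers. Therefore

$$\mathbb E_{s-1}d_s=0,\qquad \mathbb E_{s-1}d_s^2=3\,\mathbb E_{s-1}(m_s-m_{s-1})^2.\tag{4}$$

With the convention $0/0=0$, we have $d_s^2/e_s\le2(\sqrt{x_s^-}-\sqrt{x_s^+})^2$. Apply the same identity to the square roots, and use $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. This gives

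$$\mathbb E_{s-1}\frac{d_s^2}{e_s}\le6\,\mathbb E_{s-1}(\sqrt{m_s}-\sqrt{m_{s-1}})^2\le6\,\mathbb E_{s-1}\big(m_s\log m_s-m_{s-1}\log m_{s-1}\big).\tag{5}$$

(i) Let $\tau$ be the first $s$ with $m_s>ak$, and let $\tau=k$ if there is none. Then $\tau\ge1$ and $m_\tau\le\min(1,3ak)$. By the Cauchy–Schwarz inequality,

$$\frac{(\sum_sd_s)^2}{2ak+\sum_se_s}\le\frac{(\sum_{s\le\tau}d_s)^2}{2ak}+\sum_{s>\tau}\frac{d_s^2}{e_s}.$$

By (4) and optional stopping, the first term has expectation at most

$$\frac{3\,\mathbb Em_\tau^2}{2ak}\le\frac{3\min(1,3ak)}{2k}\le\frac92\,a\min\Big(1,\frac1{ak}\Big)\le7a\log\Big(1+\frac1{ak}\Big).$$

By (5) and $m_k\log m_k=0$, the second term has expectation at most $6\,\mathbb E[m_\tau\log(1/m_\tau)]$. The variable in brackets vanishes if $\tau=k$, and otherwise $m_\tau>ak$. Since $\mathbb Em_\tau=a$, this expectation is at most $6a\log(1+1/(ak))$. We conclude that

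$$\mathbb E_u\frac{(P_u'(A)-P_u(A))^2}{P_u(A)}\le\frac{4a}k\log\Big(1+\frac1{ak}\Big).$$

Sum over the non-empty level sets of $\psi$, whose masses $a_q$ add up to one. Jensen's inequality gives $\sum_qa_q\log(1+1/(a_qk))\le\log(1+Q/k)$, which proves (i).

(ii) Let $\theta=\pm1/8$, $w=e^{\theta d_s}-1$ and $v=\mathbb E_{s-1}(m_s-m_{s-1})^2$. Since $|d_s|\le1$, we have $|w|\le2|\theta d_s|$ and, by (4), $\mathbb E_{s-1}w\le3\theta^2v$. Also $|m_s^2-m_{s-1}^2|\le2|m_s-m_{s-1}|$. Hence

$$\mathbb E_{s-1}\big[(1+w)(2-m_s^2)\big]\le2-m_{s-1}^2-v\big(1-6\theta^2-4\sqrt3\,|\theta|\big)\le2-m_{s-1}^2 .$$

Thus $(2-m_s^2)\exp(\theta\sum_{i\le s}d_i)$ is a supermartingale, and $\mathbb E\exp(\theta\sum_sd_s)\le2$. Markov's inequality for both signs of $\theta$ proves (ii). ∎

### B.2 The information in the counts

The next lemma uses superadditivity of mutual information, as in the direct-sum arguments of [5].

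**Lemma 2.** *Under $\mathbb P_0$, let $X_1,\dots,X_n$ be independent with values in a set of size $M$. Let $K$ be their vector of counts, and let $Y=(\psi_t(X_t))_{t\le n}$ for fixed maps $\psi_t$. Let $B_1,\dots,B_J$ be disjoint blocks of $h$ indices. Obtain the product law $\mathbb P_i$ by replacing each marginal in $B_i$ by one whose density with respect to it is at most 2. With $\bar{\mathbb P}=J^{-1}\sum_i\mathbb P_i$,*

$$\mathrm{TV}\big(\bar{\mathbb P}^{(Y,K)},\mathbb P_0^{(Y,K)}\big)\le\mathrm{TV}\big(\bar{\mathbb P}^{Y},\mathbb P_0^{Y}\big)+3h\sqrt{M\log(n+1)/J}.$$

*Proof.* Define $\mathbb P_i^*$ by drawing $Y$ from $\mathbb P_i^Y$ and then $X$ from $\mathbb P_0(\cdot\mid Y)$. The average of the $\mathbb P_i^*$ is at distance $\mathrm{TV}(\bar{\mathbb P}^Y,\mathbb P_0^Y)$ from $\mathbb P_0$. It remains to compare the laws of $(Y,K)$ under $\mathbb P_i$ and $\mathbb P_i^*$.

A draw from $\mathbb P_i$ becomes a draw from $\mathbb P_i^*$ if each $X_t$, $t\in B_i$, is independently replaced by $X_t^*\sim\mathbb P_0(X_t\in\cdot\mid Y_t)$. Let $Y^{-i}$ and $K^{-i}$ be the symbols and counts outside $B_i$, and let $\mathbf e_x$ be the unit count vector at $x$. Write $D_i(x,x^*)$ for the total variation distance between the laws of $(Y^{-i},K^{-i}+\mathbf e_x)$ and $(Y^{-i},K^{-i}+\mathbf e_{x^*})$.

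Condition on the pairs $(X_t,X_t^*)$, $t\in B_i$, and make the replacements one at a time. Total variation is invariant under translation of the counts, so the distance to be bounded is at most

$$\sum_{t\in B_i}\mathbb E_iD_i(X_t,X_t^*)\le2\sum_{t\in B_i}\mathbb E_0D_i(X_t,X_t^*).$$

Under $\mathbb P_0$, the variables $X_t$ and $X_t^*$ have the same conditional law given $Y_t$. The triangle inequality and Pinsker's inequality give $\mathbb E_0D_i(X_t,X_t^*)\le\sqrt{2I_t}$, where

$$I_t=I\big(X_t;\,Y^{-i},K^{-i}+\mathbf e_{X_t}\mid Y_t\big)=I\big(X_t;K\mid Y,X_{B_i\setminus\{t\}}\big)\le I(X_{B_i};K\mid Y).$$

These mutual informations are computed under $\mathbb P_0$. The equality uses independence, and the inequality is the chain rule. The blocks are independent given $Y$, so

$$\sum_iI(X_{B_i};K\mid Y)\le I(X;K\mid Y)\le M\log(n+1).$$

Averaging over $i$ and using concavity of the square root completes the proof. ∎

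### B.3 Proof of Theorem 1(a) and (b)

**Step 1: the models.** Put

$$k=\Big\lfloor\frac{\ell}{20\log3}\Big\rfloor,\qquad J=\lfloor T^{1/10}\rfloor,\qquad p=\lfloor T^{1/5}\rfloor,\qquad n=(2J+1)p,\qquad h=\lfloor c_0\Lambda\ell\rfloor,$$

where $c_0\in(0,1)$ is an absolute constant chosen in Step 3. Then $M\le T^{1/20}$, $k\ge\ell/23$ and $n\le3T^{3/10}$. Since $1\le\Lambda\le\ell^2$, we have $h\to\infty$ and $h\le\ell^3$. Let $B_i=((2i-1)p,(2i-1)p+h]$ for $i\le J$.

In every model, $X_t\sim U$ for $t>n$. The base model $\mathbb P_{u,0}$ is defined on $[1,n]$ as follows.

- For (a), $X_t\sim P_u$ throughout.
- For (b), $X_t\sim P_u'$ on each interval $((2i-1)p+h,2ip]$, $i\le J$, and $X_t\sim P_u$ elsewhere.

In both cases, $\mathbb P_{u,i}$ replaces $P_u$ by $P_u'$ on $B_i$. We compare the mixture of the $\mathbb P_{u,0}$ over uniform $u$ with the mixture of the $\mathbb P_{u,i}$ over uniform $(u,i)$.

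**Step 2: decoupling the pooled sample.** The order statistics are equivalent to the count vector $K^{\rm all}$ of all $T$ observations. Let $K$ count $X_1,\dots,X_n$, and let $Y=(Y_t)_{t\le n}$. Given $K^{\rm all}$ and $X_1,\dots,X_n$, the remaining observations are a uniformly random arrangement with counts $K^{\rm all}-K$. The estimator is therefore a randomised function of $(K^{\rm all},\omega,Y,K)$, by a rule that does not involve $u$ or $i$. Extend this rule arbitrarily to impossible arguments.

Let $W_m$ be the count vector of $m$ independent draws from $U$. The law of $W_m+\mathbf e_x$ has density $w\mapsto Mw_x/(m+1)$ with respect to that of $W_{m+1}$. This density has variance $(M-1)/(m+1)$. Replacing $n$ fixed points one at a time gives, for every fixed $K$,

$$\mathrm{TV}(K+W_{T-n},\,W_T)\le n\sqrt{M/(T-n)}=o(1).$$

At a cost of $o(1)$ in total variation, we may thus take $K^{\rm all}\sim W_T$, independent of $(u,i,X_1,\dots,X_n)$. In this *decoupled experiment*, condition on $(K^{\rm all},\omega)$. The maps $\psi_t$ are now fixed, and $u$ is still uniform.

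**Step 3: the symbols.** Let $\chi_t^2(u)$ be the divergence in Lemma 1(i) for $\psi_t$. As $k\ge\ell/23$, that lemma gives $\mathbb E_u\chi_t^2(u)\le C_0/\Lambda$, with $C_0=4\cdot23^2$.

Call block $i$ *visible* for $u$ if $\sum_{t\in B_i}\chi_t^2(u)>\frac12\log J$, and let $\pi(u)$ be the fraction of visible blocks. By Markov's inequality,

$$\mathbb E_u\pi(u)\le\frac{2C_0h}{\Lambda\log J}\le\frac1{10}$$

if $c_0$ is small enough.

For fixed $u$, the likelihood ratios $d\mathbb P_{u,i}^Y/d\mathbb P_{u,0}^Y$ are independent with mean one under $\mathbb P_{u,0}$. If block $i$ is not visible, its ratio has variance $\prod_{t\in B_i}(1+\chi_t^2(u))-1\le\sqrt J$. Consequently,

$$\mathrm{TV}\Big(J^{-1}\sum_i\mathbb P_{u,i}^Y,\ \mathbb P_{u,0}^Y\Big)\le\pi(u)+J^{-1/4}.$$

By Lemma 2, adjoining $K$ adds at most $3h\sqrt{M\log(n+1)/J}=o(1)$. Average over $u$ and undo the decoupling. The laws of the estimator under the two mixtures are then within $1/10+o(1)$ in total variation. This remains true if $u$ is conditioned to be typical, and then all jumps are at least $1/24$.

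**Step 4: conclusion.** In (a), the base models have $N=1$, the others have $N=3$, and all have $\mathcal E\ge h/576$. The two average error probabilities sum to at least $9/10-o(1)$. This proves (a).

In (b), all models have $N=2J+1$ and $\mathcal E\ge(p-h)/576\ge T^{1/6}$. Passing from $\mathbb P_{u,0}$ to $\mathbb P_{u,i}$ moves $r_{2i-1}$ by $h$. For small enough $c$, the event $\mathcal S(c\Lambda\ell)$ forces every localisation error to be less than $h/2$. An output that succeeds for a base model therefore fails for every perturbed model. The same total variation bound proves (b). ∎

### B.4 Proof of Theorem 2(a)

Suppose first that $Q>T/\ell$, so that $\rho\le2\ell$. The ranks form a $T$-symbol code, and together with $X_{[\cdot]}$ they determine the data. The claim follows from Theorem 1(a).

Now let $Q\le T/\ell$. Divide time into $4Q$ consecutive blocks of length $w$ or $w+1$, where $w=\lfloor T/(4Q)\rfloor\to\infty$. In the base model, the observations in block $i$ are uniform on $(i,i+1)$. Thus $N=4Q-1$ and $\mathcal E\ge w$.

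To obtain an alternative, choose $i$ uniformly. Move the observations of block $i$ that lie below $i+\frac12$ to its front, preserving the order within each of the two groups. Given $i$ and the size of the first group, the result follows model (1) with $N=4Q$ and all $\Delta_j=1$. With probability $1-o(1)$, this model has $\mathcal E\ge w/3$.

The rearrangement changes neither the order statistics nor the grid. It changes no indicator unless a cut-off lies in $(i,i+1)$, which has probability at most $1/4$. The two error probabilities therefore sum to at least $3/4-o(1)$. Since $w/3\ge\rho/48$, the result follows. ∎

### B.5 Proof of Theorem 3(a)

We first record a concentration bound that is also needed for the upper bounds. Let $\hat P_j$ be the empirical distribution of the $j$th true segment, and let $\hat\Delta_j$ be the Kolmogorov–Smirnov distance between $\hat P_j$ and $\hat P_{j+1}$.

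**Lemma 3.** *Consider at most $T$ sets chosen from $(X_{[\cdot]},\omega)$. With probability at least $1-2/T$, for each such set $A$, each $j$ and each interval $I$ inside segment $j$,*

$$\Big|\sum_{t\in I}\big(\mathbb 1\{X_t\in A\}-\hat P_j(A)\big)\Big|\le\sqrt{2|I|\ell}.$$

*If $\mathcal E\ge16\ell$, then with probability at least $1-2/T$ we have $\hat\Delta_j\ge\Delta_j/2$ for all $j$.*

*Proof.* Condition on $\omega$ and on the unordered values in each segment. The sets are then fixed, and each segment is in uniformly random order. Hoeffding's inequality for sampling without replacement [12] bounds each of at most $T^3$ failure probabilities by $2T^{-4}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [15], each $\hat P_j$ is within Kolmogorov–Smirnov distance $\sqrt{\ell/\delta_j}$ of $F_j$, except with probability $2T^{-2}$. This gives the second claim. ∎

Take the model $\mathbb P_{u,1}$ from part (a) of Section B.3, now with $h=\lfloor k^2\ell/(16\log^2Q)\rfloor$. For typical $u$, it has $N=3$ and $\mathcal E\ge h/576\ge c\rho$.

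In the decoupled experiment the sets are independent of $(u,X_1,\dots,X_n)$. By Lemma 1(ii), with probability at least $1-4/Q$,

$$\max_q|P_u'(A_q)-P_u(A_q)|\le\frac{4\log Q}k .$$

A CUSUM is an inner product with a unit vector orthogonal to constants. On any interval inside $[1,n]$, its conditional mean is therefore at most $4\sqrt h\,(\log Q)/k\le\sqrt\ell$ in absolute value. By Hoeffding's inequality, all these CUSUMs are within $\sqrt\ell$ of their means, except with probability $2n^3QT^{-2}=o(1)$. Hence, in the original experiment too, all contrasts inside $[1,n]$ are at most $2\sqrt\ell$ with probability $1-o(1)$. Lemma 3 gives the same bound inside $[n+1,T]$.

A detection can then occur only on an interval containing both $n$ and $n+1$. After one detection, the restart rule excludes all such intervals, so $\hat N\le1$. Averaging over $u$ yields a typical $u$ for which this has probability $1-o(1)$. ∎

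## Appendix C: Proofs of the upper bounds

The following lemma adapts the isolation argument of [2, 3] and the comparison of contrast vectors used in [4].

**Lemma 4.** *Let $Z_t(q)=\mu_t(q)+\xi_t(q)$, where $\mu_t$ is constant on each true segment. Put $\Gamma_j=\max_q|\mu_{r_j+1}(q)-\mu_{r_j}(q)|$, and suppose that $\Gamma_j\le1$. Let $1\le g\le\sigma^2$, and assume that*

$$\Big|\sum_{t\in I}\xi_t(q)\Big|\le\sigma\sqrt{|I|}$$

*for all $q$ and all intervals $I$ of length at least $g$ that meet at most two segments. Suppose also that*

$$\zeta_T\ge12\sigma,\qquad\lambda_T\le\delta_{\min}/4,\qquad\min(\delta_j,\delta_{j+1})\Gamma_j^2\ge16\zeta_T^2\quad\text{for all }j.$$

*Then NPID with trimming $g$ has $\hat N=N$ and $|\hat r_j-r_j|\le96\sigma^2/\Gamma_j^2$ for all $j$.*

*Proof.* If a vector $\mathbf w$ is supported on $m$ disjoint intervals of the stated kind and is constant on each, the Cauchy–Schwarz inequality gives

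$$|\langle\xi(q),\mathbf w\rangle|\le\sigma\sqrt m\,\|\mathbf w\|.\tag{6}$$

**Step 1: isolation.** By (6) with $m=2$, an interval with no change gives no detection. Put $a_j=\lceil3\zeta_T^2/\Gamma_j^2\rceil$, so that $g\le a_j\le\min(\delta_j,\delta_{j+1})/4$. An interval containing only the change $r_j$, with at least $a_j$ observations on each side, has contrast at least $\Gamma_j\sqrt{a_j/2}-\sqrt2\sigma>\zeta_T$ at $r_j$.

We claim that the current interval $[s,e]$ always contains no detected change, and that every undetected $r_j$ satisfies

$$r_j-s+1\ge\delta_j/2,\qquad e-r_j\ge\delta_{j+1}/2.$$

This holds initially. Let $r_j$ be the leftmost undetected change. Since $a_j+\lambda_T\le\delta_{j+1}/2$, the right expansion gives a detection before $e^*$ passes $r_j+\delta_{j+1}/2$. The left expansion behaves symmetrically. The first detection therefore occurs on an interval with exactly one change, and the restart preserves the claim. Hence $\hat N=N$.

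**Step 2: localisation.** Consider a detection interval whose change $r$ has size $\Gamma$, with $x$ observations to its left and $y$ to its right. Put $E=\Gamma\sqrt{xy/(x+y)}$. The detection implies $E\ge\zeta_T-\sqrt2\sigma>10\sigma$. Thus $\min(x,y)>100\sigma^2/\Gamma^2\ge g$, and $r$ is an allowed split.

Let $(b,q)$ maximise the absolute CUSUM, and let $\mathbf w_b$ denote the unit CUSUM vector at $b$. After a change of sign and the subtraction of a constant, $\mu(q)=E_q\mathbf w_r$ with $E_q\ge0$. Maximality and (6) give $E_q\ge E-2\sqrt2\sigma\ge E/2$. Moreover, $\langle Z(q),\mathbf w_b\rangle$ is positive, because it is at least $-\sqrt2\sigma$ and exceeds $\zeta_T$ in absolute value.

If $|b-r|<g$, the bound already holds. Otherwise, maximality and (6) with $m=3$ give

$$0\le\langle Z(q),\mathbf w_b-\mathbf w_r\rangle\le-\tfrac12E_q\|\mathbf w_b-\mathbf w_r\|^2+\sqrt3\,\sigma\|\mathbf w_b-\mathbf w_r\|.$$

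It follows that $E^2\|\mathbf w_b-\mathbf w_r\|^2\le48\sigma^2$. By symmetry, assume $b=r+z$ with $z>0$. Then

$$\|\mathbf w_b-\mathbf w_r\|^2\ge1-\langle\mathbf w_b,\mathbf w_r\rangle^2=\frac{z(x+y)}{y(x+z)}.$$

Hence $xz/(x+z)\le48\sigma^2/\Gamma^2<x/2$. This forces $z<x$, and then $z\le96\sigma^2/\Gamma^2$. The errors are smaller than half the adjacent spacings, so the estimates are in the correct order. ∎

In the three applications below, $\mu_t$ consists of the probabilities under $\hat P_j$ of the relevant sets, for $t$ in segment $j$. We work on the events of Lemma 3. On an interval $I$ meeting at most two segments, the centred indicators then sum to at most $2\sqrt{|I|\ell}$ in absolute value.

### C.1 Proof of Theorem 1(c)

**Step 1: the size of $V$.** We have $\kappa\le2\ell/\log\beta\le\min(3\ell,2\Lambda)$. If $Q\le\ell$, then $H=Q$ and $V\le21\ell^2/Q\le21\Lambda$. If $Q>\ell$, then $H-1\ge\ell/4$ and $V\le13\kappa\le26\Lambda$.

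**Step 2: the coding noise.** Condition on the data, and fix $t$, $v$ and the level $i$. If $R_t^{<i}=v^{<i}$ and $R_t^i\le\beta-2$, then (3) equals $\kappa\,\mathbb 1\{R_t^i<v^i\}$. In every other case, the $i$th term of (2) vanishes and $Y_t'$ is independent of $\phi_t(v^{<i})$. Then (3) has mean zero and second moment at most $\kappa^2/(H-1)$.

At most one term of (2) is non-zero. Averaging over $i$ therefore gives

$$\mathbb E[Z_t(v)\mid X]=\mathbb 1\{X_t\le X_{[v]}\},\qquad\mathbb E[Z_t(v)^2\mid X]\le V,\qquad|Z_t(v)|\le\kappa\le V.$$

These variables are conditionally independent over $t$. By Bernstein's inequality and a union bound, with probability at least $1-2/T$,

$$\Big|\sum_{t\in I}\big(Z_t(v)-\mathbb 1\{X_t\le X_{[v]}\}\big)\Big|\le\sqrt{8|I|V\ell}+\tfrac{16}3\kappa\ell\le9\sqrt{|I|V\ell}$$

for all $v$ and all intervals with $|I|\ge V\ell$.

**Step 3: conclusion.** Apply Lemma 4 with $\sigma=11\sqrt{V\ell}$, $g=V\ell$ and $\Gamma_j=\hat\Delta_j\ge\Delta_j/2$. By Step 1, its signal condition holds when $\mathcal E\ge C\Lambda\ell$, and its conclusion implies $\mathcal S(C\Lambda\ell)$. ∎

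### C.2 Proof of Theorem 2(b)

For $x\in\mathbb R$, let $l$ be the largest cut-off not exceeding $x$, or $-\infty$ if there is none. At most $T/Q$ observations lie in $(l,x]$, with or without ties. The jumps seen on the grid therefore satisfy

$$\Gamma_j\ge\hat\Delta_j-\frac{T}{Q\min(\delta_j,\delta_{j+1})}\ge\frac{\Delta_j}4$$

when $\mathcal E\ge4T/Q+16\ell$. Apply Lemma 4 with $\sigma=2\sqrt\ell$ and $g=1$. ∎

### C.3 Proof of Theorem 3(b)

Use the base $\beta=\lfloor Q^{1/4}\rfloor$, so that $\kappa\le10\ell/\log Q$. For each level $i\le\kappa$ and each $a\in\{1,\dots,\beta-1\}$, form $\lceil3\ell\rceil$ independent copies of the set of ranks

$$\{R:\ \phi(R^{<i})=1,\ R^i<a\},$$

where $\phi$ assigns independent fair bits to words. There are at most $12\ell^2Q^{1/4}\le Q$ such sets. Complete the list with empty sets.

Condition on the data and fix $j$. By (2), some set $\{R:R^{<i}=w,\ R^i<a\}$ has mass at least $\hat\Delta_j/\kappa$ in absolute value under $\hat P_{j+1}-\hat P_j$. Flipping the bit $\phi(w)$ changes the signed mass of the corresponding random set by that amount. With probability at least $1/2$, the random set therefore has mass at least $\hat\Delta_j/(2\kappa)$ in absolute value.

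All $\lceil3\ell\rceil$ copies fail with probability at most $T^{-2}$. Thus $\Gamma_j\ge\Delta_j/(4\kappa)$ for all $j$, outside a further event of probability at most $1/T$. Lemma 4, with $\sigma=2\sqrt\ell$ and $g=1$, completes the proof. ∎
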